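# WHEN IS AN EXTRA SENSOR FREE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real $2\times N$ matrix with unit columns is optimal if it minimizes the largest condition number of its $K$-column submatrices. For $K=3$ and even $N\ge8$, the designs of Achanta, Xu and Dasgupta show that $N$ columns do exactly as well as $N-1$, so the last sensor is free. We ask when this happens for other $K$. Let $N\ge CK^2$, where $C$ is an absolute constant. We prove that the last sensor can be free only if $K\equiv0$ or $3\pmod 4$ and $\lfloor 3K/4\rfloor$ divides $N$. We prove the converse for every $K\equiv0$ and every sufficiently large $K\equiv3\pmod4$. In these cases an optimal matrix with $N-1$ columns is obtained by deleting one column from a repeated uniform design.

## 1. Introduction

Suppose that $N$ sensors observe a planar signal, and that any $K$ of them may be the only ones working. Achanta, Xu and Dasgupta [1, 2] found the best placements for $K=3$. For even $N$, the sensors form pairs along equally spaced directions. For odd $N\ge7$, one takes the design for $N+1$ sensors and removes a sensor. No rearrangement can exploit the room left by the missing one.

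We ask for which $K$ and $N$ this phenomenon occurs. Put $m=\lfloor3K/4\rfloor$. For $N\ge CK^2$ the criterion is
$$K\equiv0\text{ or }3\pmod 4\qquad\text{and}\qquad m\mid N.$$
We prove necessity for every $K\ge3$, and sufficiency apart from finitely many $K\equiv3\pmod4$. To our knowledge, the question has been settled before only for $K\le3$.

### 1.1. Signal Estimation

If the sensors in $S$ measure $A_S^Tx$ with noise, the worst least-squares error is governed by the smallest eigenvalue of $A_SA_S^T$. Taking turns among $N$ sensors extends the life of the network by a factor $N/K$. But each new sensor creates new sets $S$, so the optimal guarantee cannot improve with $N$. A free sensor extends the life of the network at no cost in accuracy. The same worst-case criterion underlies numerically erasure-robust frames [4].

### 1.2. Packing Problems

The question has classical relatives. Five points on a sphere can be separated no better than six, and eleven no better than twelve. Robinson [6] asked about further such coincidences. The Erdős–Oler conjecture [5] predicts the same behavior when one disc is removed from a triangular packing.

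Repeated regular polygons also appear in the signed-sum problem of [3]. Locally, our constraint is a one-dimensional average-radius multiple packing, a notion studied in high dimensions in [7]. Our proofs use the familiar device of telescoping local density inequalities, but no result from these papers.

Section 2 fixes notation, and Section 3 derives the basic inequalities. Section 4 proves the criterion. Section 5 gives examples.

## 2. Problem Formulation

A *design* is a list of directions $\theta_1,\dots,\theta_N\in\mathbb R/\pi\mathbb Z$, with columns $(\cos\theta_i,\sin\theta_i)^T$. For $|S|=K\ge3$, the matrix $A_SA_S^T$ has trace $K$ and determinant
$$\det S=\sum_{\{i,j\}\subseteq S}\sin^2(\theta_i-\theta_j).$$
Its condition number is therefore a decreasing function of $\det S$. The *value* of a design is $\min_S\det S$, and a set attaining it is a *worst set*. Let $D(N,K)$ be the largest value. Then $D(N-1,K)\ge D(N,K)$, and the $N$th sensor is *free* if equality holds.

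A *cluster* consists of all sensors with a given direction, and a *gap* is an arc between neighboring clusters. Let $U(w,n)$ be the design with $n$ equally spaced clusters of $w$ sensors.

Throughout, $C$ and $K_0$ are sufficiently large absolute constants. Implied constants are absolute unless stated otherwise.

## 3. Derivation of the Basic Inequalities

### 3.1. Worst sets

The smaller eigenvalue of $A_SA_S^T$ is $\min_\phi\sum_{i\in S}\sin^2(\theta_i-\phi)$. Call a minimizer $\phi(S)$ the *center* of $S$. Say that $S$ *splits* a cluster if it contains some, but not all, of its sensors.

**Lemma 3.1.** *Consider a design of positive value.*

*(a) A worst set consists of $K$ sensors nearest to its center and splits at most one cluster. Hence it is a run of consecutive sensors that begins or ends with a whole cluster.*

*(b) If the design is optimal and has at least $CK^2-1$ sensors, then each worst set spans an arc shorter than $\pi/8$, and these arcs cover every gap.*

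*Proof.* (a) Exchanging a sensor for a nearer one would lower the eigenvalue. Two split clusters would therefore be equidistant from the center. An exchange between them preserves the sum at $\phi(S)$ and makes its derivative nonzero, which again lowers the eigenvalue.

(b) Some $K$ sensors lie in an arc of length $\pi K/N$, so the value is $O(C^{-2})$. This bounds every term of $\det S$ for a worst set. If a gap were uncovered, we could shrink it slightly and dilate the rest of the circle, improving all worst sets. ∎

By (a), $U(w,n)$ has value $w(K-w)\sin^2(\pi/n)$ when $K/2<w<K$.

### 3.2. A single step

For the rest of this section, assume that $4\mid K$, or that $K\equiv3\pmod4$ and $K\ge K_0$. Let $n\ge CK$. We study a hypothetical counterexample:

**(H)** A design with $mn-1$ sensors has value greater than $m(K-m)\sin^2(\pi/n)$.

Below, $o(1)$ tends to zero as $C$ and $K_0$ grow. Put
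$$g=\frac{4m}K-1,\quad \rho=\frac mg,\quad q=m(K-m)g^2,\quad Y_*=K-(2m-K)g,\quad \varepsilon=\frac{K^2}{n^2}.$$
If $4\mid K$, then $g=2$ and $Y_*=0$. Otherwise $g=2-1/K$ and $Y_*=\frac32-\frac1{2K}$. In both cases $\rho\ge3K/8$ and $4q=4Km-Y_*^2\ge2.9K^2$.

Lift the directions to $\mathbb R$ and rescale them to a multiset $X$ of period $\ell=ng$. Any $K$ points representing distinct sensors satisfy
$$\sum_{i<j}f(x_i-x_j)>q,\qquad f(x)=g^2\frac{\sin^2(\pi x/\ell)}{\sin^2(\pi/n)}.$$
We have $f(x)\le x^2$ for $|x|\ge g$, and
$$|f(x)-x^2|=O(n^{-2})\operatorname{dist}(|x|,\{0,g\})\qquad(|x|\le4).\tag{3.1}$$
Hence $Q=\sum_{i<j}(x_i-x_j)^2$ is at least $q-O(\varepsilon)$.

Let $\tau_d(y)$ be the length of $[y-1,y]\cap[0,d]$, a trapezoid supported on $[0,d+1]$. The smoothed count $T(a,b)=\sum_{x\in X}\tau_{b-a}(x-a)$ is additive over adjacent intervals. So we can define $\Psi$ by
$$\Psi(b)-\Psi(a)=T(a,b)-\rho(b-a).$$
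Note that $\Psi(a+\ell)=\Psi(a)-1$.

Given $a$, list the nonnegative points of $X-a$ as $y_1\le y_2\le\cdots$. Put $L=y_{K+1}$, except that $L=y_4$ when $K=4$. The *forward step* leads from $a$ to $a+d$, where $d=L-1$. Its *slack* is
$$\sigma=\Psi(a)-\Psi(a+d)=\rho d-T,\qquad T=\sum\tau_d(y_i)\le K.$$
Sums over the $y_i$, and the quantity $Q$, refer to $y_1,\dots,y_K$.

With $Y=\sum(2y_i-L)$ we have
$$4Q=K^2L^2-4K\sum y_i(L-y_i)-Y^2.$$
In particular $d\ge1/2$. If $d\le1$, then $y(L-y)\ge\tau_d(y)$ gives $4Q\le2.5K^2+4K\sigma$. If $d\ge3$, then $\sigma\ge K/8$. Thus $\sigma\le K/20$ implies $1<d<3$.

For $d>1$, call $0,1,d,L$ the *knots*. Between consecutive knots $k_1,k_2$ put $e(y)=(y-k_1)(k_2-y)$. Then $y(L-y)=d\tau_d(y)+e(y)$. Writing $E=\sum e(y_i)$ and $z=K(d-g)$, we obtain the identity
$$4Kd\sigma=z^2/g+Y^2-Y_*^2+4KE+4(Q-q).\tag{3.2}$$
Applying the bound $Q\ge q-O(\varepsilon)$ after one of the $y_i$, say $y$, is exchanged for another sensor $y'$ gives
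$$Q-q\ge(y'-y)\big(Y+KL-(K+1)y-(K-1)y'\big)-O(\varepsilon).\tag{3.3}$$

Round each $y_i$ to its nearest knot. For $d\ge3/2$ the total displacement is at most $4E$. Let $\alpha,\beta,\gamma$ count the points rounded to $0,1,d$, and put $j=\beta+\gamma-m$. Then
$$\begin{aligned}\rho z/K&=j+\sigma+O(E),\\ Y&=Y_*-(2m/K-1)z-2jd+2\gamma(d-1)-2\alpha L+O(E).\end{aligned}\tag{3.4}$$

Suppose that $K\equiv3\pmod4$ and $K\sigma\le O(1)$. By (3.2), the quantities $z$, $Y$, $KE$ and $K\sigma$ are bounded. Hence $z=\frac83j+o(1)$ and
$$8K\sigma=\tfrac{32}9j^2+Y^2-\tfrac94+4KE+4(Q-q)+o(1).\tag{3.5}$$
If one of $\alpha,\gamma$ is bounded, then so is the other, and
$$Y=Y_0-6\alpha+o(1),\qquad Y_0=\tfrac32-\tfrac{16}3j+2\gamma.\tag{3.6}$$
If $\alpha\ge1$, exchanging $y_1$ for $L$ gives $Q-q\ge3(Y+3-Ky_1)_+-o(1)$. Therefore
$$Y^2+4Ke(y_1)+4(Q-q)\ge Y^2+4Y+12-o(1)\ge8-o(1).\tag{3.7}$$

The deviation of a step from the pattern of $U(m,n)$ is measured by
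$$\Delta=|z|+\sum_{i\le m}|y_i-1|+\sum_{m<i\le K}|y_i-L|.$$

**Lemma 3.2.** *There are absolute constants $c_0,C_1>0$ such that $\sigma\le c_0/K$ implies $\Delta\le C_1\sigma$. Every step has $\sigma>0$ and $Q\ge q-O(\varepsilon K\sigma)$.*

*Proof.* Let $\sigma\le c_0/K$, with $c_0$ small. We first show that $\alpha=j=\gamma=0$.

If $4\mid K$, then (3.2) makes $z$, $Y$, $KE$, $K\sigma$ and $Q-q$ uniformly small, so $j=0$. For $K=4$ this gives $\alpha=0$, because $y_4=L$. For $K\ge8$ and $\alpha\ge1$, exchanging $y_1$ for $L$ would make the right side of (3.3) close to $9$. So $\alpha=0$, and (3.4) gives $\gamma=0$.

If $K\equiv3\pmod4$, use (3.5)–(3.7). Up to $o(1)$, the quantity $8K\sigma$ is at least $\frac{23}4$ when $\alpha\ge1$, at least $\frac{32}9-\frac94$ when $j\ne0$, and at least $10$ when $\alpha=j=0<\gamma$. All three are excluded.

It follows that $\Delta=O(E+|\sigma|)$ and $Y=Y_*+O(\Delta)$. Also $Q\ge q-O(\varepsilon\Delta)$ by (3.1). Thus (3.2) gives
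$$4Kd\sigma\ge4KE-O(\varepsilon+Y_*)(E+|\sigma|).$$
Since $(\varepsilon+Y_*)/K=o(1)$, we get $\sigma\ge0$ and $\Delta=O(\sigma)$. If $\sigma=0$, then $\Delta=0$ and $\sum_{i<j} f(y_i-y_j)=q$, contrary to (H). For $\sigma>c_0/K$, the last assertion follows from $Q\ge q-O(\varepsilon)$. ∎

### 3.3. Two chains of steps

We now travel around the circle in both directions from a nearly perfect cluster. One chain visits low values of $\Psi$ and the other visits high values. Each rise from one chain to the other will require $m$ sensors.

A *backward step* is the mirror image of a forward step. It leads from $b$ to the $(K+1)$st point of $X$ at or to the left of $b+1$, or to the fourth if $K=4$. If this point is $b-d$, the slack is $\Psi(b-d)-\Psi(b)$. Section 3.2 applies by reflection.

Consider forward steps from $x-1$ and backward steps from $x$, for $x\in X$. Up to periodicity there are finitely many. Choose one of least slack $\sigma_0$. After a reflection, it is a forward step from $a_0$.

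Continue it to an infinite chain $a_0<a_1<\cdots$. Per period, this chain accumulates count $mn-1$ and slack $1$, and each step counts at most $K$. So $\sigma_0\le K/(mn-1)$, and the deviation of the first step satisfies $\Delta_0\le C_1\sigma_0=O(1/n)$. For $0\le b\le a_1-a_0$,
$$|\Psi(a_0+b)-\Psi(a_0)-m\min(1,b)+\rho b|\le\Delta_0.\tag{3.8}$$

Start a backward chain at $a_0+\ell+1$. On it, $\Psi\ge\Psi(a_0)+m-\rho-1-\Delta_0>\Psi(a_0)$, so the two chains are disjoint.

To a step between $u<v$ attach the interval $[u,v+1]$. It contains at least $K+1$ points, while its interior contains fewer (read $4$ for $K+1$ if $K=4$). So none of these intervals lies in the interior of another, and the chains alternate:
$$a_0<b_0<a_1<b_1<\dots<a_p<b_p=a_0+\ell+1.$$
Since $(p+1)K\ge mn-1$, we have $p\ge n/2$. Define
$$\omega_i=b_i-a_i-1,\qquad \eta_i=m-\rho-\Psi(b_i)+\Psi(a_i)=m+\rho\omega_i-T(a_i,b_i).$$
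*Path $i$* consists of the forward steps from $a_0$ to $a_i$ and the backward steps from $b_p$ to $b_i$. Let $\Sigma_i$ be the total slack of these $p$ steps. Telescoping gives
$$\eta_i+\Sigma_i\le1+\Delta_0,\qquad \sum_{\text{path }i}(d-g)=(n-p)g-\omega_i.\tag{3.9}$$
Every step has slack at least $\sigma_0>0$. Therefore $\Delta_0=O(\Sigma_i/n)$, and $\eta_i<1$.

**Lemma 3.3.** $p\le n-1$.

*Proof.* We claim that each of the intervals $J_0=(a_0,b_0+1)$ and $J_i=[b_{i-1}+1,b_i+1)$, $1\le i\le p$, contains at least $m$ points. Their union $(a_0,a_0+\ell+2)$ contains $mn-1+m$ points, so the lemma follows.

Suppose that $J_i$ contains at most $m-1$ points. They contribute at most $(m-1)\min(1,1+\omega_i)\le m-1+\rho\omega_i$ to $T(a_i,b_i)$. Since $\eta_i<1$, we must have $i\ge1$, and some point $a_i+y$ must lie in $(a_i,b_{i-1}+1)$.

Put $v=a_i-b_{i-1}<1$ and $P=T(b_{i-1},a_i)$. Each such point contributes $v$ to $P$. From $\Psi(b_{i-1})-\Psi(a_i)>m-\rho-1$ we obtain
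$$P+\rho(1-v)<1+2\rho-m.$$
If $4\mid K$, the right side is $1$, which is impossible.

Otherwise the right side is $\frac{11}8+o(1)$. The point is then unique, $Ky\le K(1-v)\le1+o(1)$, and $\eta_i\ge1-y$. Let $\sigma$ be the slack of the step from $a_{i-1}$ to $a_i$. The other steps of path $i$ have total slack at least $\Delta_0$, so (3.9) gives $\sigma\le y$.

The bound on $P$ shows that this step has $\gamma=1$. If $\alpha=0$, then
$$\tfrac{32}9j^2+\big(\tfrac72-\tfrac{16}3j\big)^2-\tfrac94\ge\tfrac{14}3$$
for all integers $j$. If $\alpha\ge1$, we use (3.7). In both cases (3.5) gives $8Ky\ge8K\sigma\ge\frac{14}3+4Ky-o(1)$. This contradicts $Ky\le1+o(1)$. ∎

## 4. Free Sensors

### 4.1. Arbitrary $K$: the necessary condition

**Theorem 4.1.** *Let $K\ge3$ and $N\ge CK^2$. If the $N$th sensor is free, then $K\equiv0$ or $3\pmod4$, $m$ divides $N$, and every optimal design with $N$ sensors is a rotation of $U(m,N/m)$.*

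*Proof.* Let $D=D(N,K)=D(N-1,K)$. Take any optimal design with $N$ sensors. Let its clusters $G_i$ have sizes $w_i$ and consecutive directions $x_i$.

*The design is a repeated uniform design.* Delete one sensor from $G_0$. The remaining design is optimal. By Lemma 3.1(a), applied to the original design, none of its worst sets has $x_0$ in the interior of its arc. By (b), some worst set has left end $x_0$.

One such set has center less than $x_1$. Otherwise, move $G_1$ slightly toward $x_0$. Every worst set meeting $G_1$ has center at least $x_1$, so its determinant has nonnegative derivative along this motion. The determinant is also strictly convex along the motion, so it increases. The first gap is then uncovered, contrary to (b).

Thus for every $i$ the original design has a worst set $B_i$ that has left end $x_i$, splits $G_i$, and has $\phi(B_i)<x_{i+1}$. Symmetrically, a worst set $F_i$ has right end $x_{i+1}$, splits $G_{i+1}$, and has $\phi(F_i)>x_i$.

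The set $B_0$ contains all of its last cluster $G_h$. Since $F_{h-1}$ omits a sensor of $G_h$, it contains a sensor outside $B_0$, at some $y<x_h$. By (a),
$$x_{h-1}<\phi(F_{h-1})\le\tfrac12(y+x_h)\le\phi(B_0)<x_1.$$
Hence $h=1$. In the same way, every $B_i$ and $F_i$ lies in $G_i\cup G_{i+1}$. So $w_i+w_{i+1}>K$ and $w_i(K-w_i)=w_{i+1}(K-w_{i+1})$. All sizes are therefore equal, and then so are all gaps. The design is $U(w,n)$ with $K/2<w<K$.

*We cannot have $4w\ge3K+1$.* Remove one sensor from each of two adjacent clusters, and place a lone sensor midway between them. By (a), a worst set containing the lone sensor has multiplicities $(1,w-1,K-w)$ or $(w-1,1,K-w)$, up to reflection.

The first has determinant greater than $D$, by comparing distances with $(w,K-w)$. The second has determinant
$$(K-1)\sin^2\frac{\pi}{2n}+(w-1)(K-w)\sin^2\frac\pi n>D,$$
because $(K-1)/4\ge K-w$. So this design with $N-1$ sensors is optimal and has uncovered gaps, contrary to (b).

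*We cannot have $4w\le3K-2$.* Put $k=K-w-1$, so that $2\le w\le3k+1$. Measure angles in units of $\pi/n$. Use $n-1$ clusters of size $w$, with $w$ pairwise nonadjacent gaps of length $1+1/w$ and all other gaps of length $1$. Place a lone sensor in the middle of each long gap. This design has $N$ sensors and total length $n$.

The only new candidates for a worst set are $(w,1,k)$ and $(1,w,k)$, up to reflection. For both, the sum of squared distances is
$$w(K-w)+\frac{(3w+1)\big(k(3w+1)-w(w-1)\big)}{4w^2}\ge w(K-w)+\frac3{16}.$$
After division by $\sin^2(\pi/n)$, the determinant differs from this sum by $O(K^2/n^2)$. So the new design is optimal, contradicting the first part of the proof.

Hence $4w\in\{3K-1,3K\}$, which proves the theorem. ∎

### 4.2. $K$ is a multiple of $4$

**Theorem 4.2.** *Let $4\mid K$ and $N=mn\ge CK^2$. Then*
$$D(N-1,K)=D(N,K)=m(K-m)\sin^2(\pi/n).\tag{4.1}$$
*In particular, $U(m,n)$ with any one sensor deleted is optimal.*

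It suffices to refute (H). By Lemma 3.3 there are too few steps, so some must be long. The next lemma bounds their slack from below.

**Lemma 4.3.** *Assume (H), with $4\mid K$, and let $0\le\eta\le1$ and $\rho_\eta=(m-1+\eta)/2$. Suppose that a step satisfies*
$$\sum\tau_b(y_i)\ge m-\eta+\rho_\eta(b-1)$$
*for some $b\in(0,d)$. Then $\sigma\ge0.505(1-\eta)(d-2)$.*

*Proof.* We may assume $\xi=d-2>0$. If $K=4$, then $T\le3$ and $\sigma\ge\frac32\xi$. Let $K\ge8$ and suppose that the conclusion fails. Then $t=T-m=\rho\xi-\sigma$ lies between $0.31K\xi$ and $K/4$. Hence $\xi\le0.41t$ and $\xi\le0.81$.

Put $\psi(y)=\min(1,\frac32(d-y)_+)$. We claim that $\sum\psi(y_i)\ge m-\eta$. If $b\le d-1$, this follows from $\psi\ge\tau_b/\min(1,b)$ and $\rho_\eta\le m-\eta$.

Otherwise put $u=b+1-d$ and $\mu=\eta+(1-\eta)\xi/2$. Since $\rho_\eta\ge3\mu>0$,
$$0\le\sum\tau_{1-u}(y_i-b)=T-\sum\tau_b(y_i)\le\mu-\rho_\eta u\le\mu(1-3u).$$
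Thus $u\le1/3$, and $\psi(y)\ge\tau_d(y)-\tau_{1-u}(y-b)/(1-u)$. Summing gives $\sum\psi(y_i)\ge T-\mu\ge m-\eta$, as claimed.

On $[0,L]$ we have
$$L-y+\tfrac32e(y)\ge\tau_d(y)+(d-1)\psi(y).$$
This is immediate outside $[1,d]$. Inside, the left side is concave, and the right side is its linear interpolant at $1$, $d-\frac23$ and $d$. Summing, and using $t=\frac38z-\sigma$, we get
$$-Y\ge\tfrac54z-2\sigma-2(1+\xi)\eta-3E.$$
Insert $Y^2\ge-\frac32zY-\frac9{16}z^2$ into (3.2). With $z=\frac83(t+\sigma)$ and Lemma 3.2, this yields
$$\big(8+\tfrac{13}6\xi+o(1)\big)\frac{\s\mathstrut}{\xi}\ge\tfrac{29}6t-3(1+\xi)\eta+(4-4.5\xi)\frac E\xi,$$
where the numerator on the left is the slack $\sigma$. The left side is at most $(1-\eta)(4.05+1.1\xi)$. Also $3+3\xi\le4.05+1.8\xi$ and $1.8\xi\le0.74t$. Hence
$$4.05\ge4.09t+(4-4.5\xi)E/\xi.$$
This forces $t<1$, and so $\xi\le0.41$. Now
$$E\ge\sum\tau_d(y_i)\big(1-\tau_d(y_i)\big)\ge t(1-t),$$
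because the middle expression is the variance of an integer-valued random variable with mean $m+t$. Thus $4.05\ge4.09t+5(1-t)$, a contradiction. ∎

*Proof of Theorem 4.2.* Assume (H). Choose the least $\eta\in[0,1]$ such that
$$\eta_i\le\eta+(1-\eta)\omega_i/2\qquad\text{for all }i.$$
It exists because $\eta_i<1$. These inequalities supply the hypothesis of Lemma 4.3 for every step of every path.

For some $i$ we have $\eta_i\ge\eta+(1-\eta)\omega_i/2-\Delta_0$. If $\eta>0$, this follows from minimality. If $\eta=0$, it holds for $i=0$ by (3.8).

Since $\Delta_0=O(\Sigma_i/n)$ and $\Sigma_i>0$, Lemma 4.3 and (3.9) give
$$\Sigma_i-2\Delta_0>\Sigma_i/1.01\ge(1-\eta)(n-p-\omega_i/2).$$
Therefore $1\ge\eta_i+\Sigma_i-\Delta_0>\eta+(1-\eta)(n-p)\ge1$, by Lemma 3.3. This is a contradiction. ∎

### 4.3. $K\equiv3\pmod4$

**Theorem 4.4.** *Equation (4.1) also holds if $K\equiv3\pmod4$, $K\ge K_0$ and $N=mn\ge CK^2$.*

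Here a long step may have too little slack of its own. We recover the shortfall from neighboring steps in both chains.

*Proof.* Assume (H). Let $S_i$ and $S_i'$ be $8K$ times the slacks of the steps $a_i\to a_{i+1}$ and $b_{i+1}\to b_i$, for $0\le i<p$. Primes will refer to backward steps.

*Totals.* By (3.8), the backward slacks sum to at most $1+o(1)$, and $\eta_0<1$ gives $\omega_0=O(1/K)$. The forward step map is monotone, so $a_p$ or $a_{p+1}$ lies in $[a_0+\ell,a_1+\ell]$. By (3.8), the forward slacks also sum to at most $1+o(1)$. With Lemma 3.3, this gives
$$\sum_i\tfrac12(S_i+S_i')\le(8+o(1))K,\qquad \sum_iz_i'\ge2K-O(1).\tag{4.2}$$
By (3.2) and Lemma 3.2, each of these steps satisfies $|z|=O(\min(S,\sqrt S))$, where $S=8K\sigma$.

Fix a large constant $H$, before choosing $C$ and $K_0$. Call $i$ *light* if $S_i+S_i'\le H$, and *good* if $i-1,i,i+1$ all exist and are light. Indices that are not good contribute $O(K/\sqrt H+\sqrt H)$ to $\sum z_i'$. From now on, implied constants may depend on $H$.

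*Structure at a light index.* We have $\omega_i\le1+o(1)$. By (3.9), path $i$ therefore has $\sum z\ge K/2$. So $\Sigma_i$ is bounded below, and $\eta_i\le1-c$ for an absolute $c>0$.

For $0\le b\le d$, the forward step satisfies
$$\Psi(a_i+b)-\Psi(a_i)=\beta\min(1,b)+\gamma(b+1-d)_+-\rho b+O(1/K).$$
Here $\beta+\gamma=2\rho+O(1)$ and $d=2+O(1/K)$. This function reaches $m-\rho-\eta_i$. That first forces $\gamma=O(1)$, and then $\beta\ge m-\eta_i-o(1)$. Hence $\beta\ge m$, that is,
$$0\le\gamma\le j,\qquad\text{and so}\qquad Y_0\le\tfrac32-\tfrac{10}3j.$$
The same holds for the backward step.

The backward step has $K/4-O(1)$ points within total distance $O(1/K)$ of $b_i$. They also belong to the forward step, where $\alpha,\gamma=O(1)$. Thus $b_i=a_i+1+O(K^{-2})$, and symmetrically $b_{i+1}=a_{i+1}+1+O(K^{-2})$. The two steps consequently have the same $j$ and $\gamma$.

Up to $o(1)$, (3.5) splits $S_i$ into three nonnegative parts:
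$$\big[\tfrac{32}9j^2+Y_0^2-\tfrac94\big]+\big[4KE\big]+\big[Y^2-Y_0^2+4(Q-q)\big].$$
The first part is at least $16j$, except when $j=\gamma=1$, where it is $\frac{14}3$. The third is at least $18\alpha-o(1)$.

*The exceptional case.* Let $i$ be good, with $j=\gamma=1$. Let $x$ be the point counted by $\gamma$, and put $u=K(a_{i+1}-x)$ and $u'=K(x-b_i-1)$. Then $u+u'=\frac53+o(1)$.

Ignoring $o(1)$ terms, the second part of $S_i$ is at least $4|u|$. If $u\le0$, the next forward step has $\alpha\ge1$, so its third part is at least $18$. If $u>0$, exchange $y_K$ in that step for the sensor at $x$. There $L-y_K=O(K^{-2})$, since about $K/4$ points are rounded to $L$. So (3.3) bounds the third part below by $(18-12u)_+$.

These two contributions together are always at least $6$, and at least $\frac{34}3$ when $u\le\frac56$. The same applies to $u'$, $S_i'$ and $S_{i-1}'$. One of $u,u'$ is at most $\frac56+o(1)$. Averaging over the two directions, index $i$ therefore receives at least
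$$\tfrac{14}3+\tfrac12\big(6+\tfrac{34}3\big)-o(1)=\tfrac{40}3-o(1).$$

*Conclusion.* No part has been used twice. Every good index with $j\ge1$ thus receives at least $(5-o(1))z_i'$ from the first sum in (4.2). Good indices with $j=0$ have $z'=O(\sigma')$ by (3.4) and Lemma 3.2, so they contribute $O(1)$ to $\sum z_i'$. Altogether, good indices contribute at most $(\frac85+o(1))K$. For large $H$, this contradicts (4.2). ∎

### 4.4. Smaller $N$

The order $K^2$ in Theorem 4.2 cannot be lowered.

**Theorem 4.5.** *If $K=4r$ is sufficiently large and $n=r$, so that $mn=3K^2/16$, then $U(m,n)$ with one sensor deleted is not optimal.*

*Proof.* Use the units $g=2$ and $q=12r^2$. Take $r$ equally spaced clusters of $3r-1$ sensors, with a lone sensor in the middle of every gap but one. Up to reflection, the candidates in Lemma 3.1(a) are:

| Multiplicities | Crosses the empty gap | $Q$ |
|---|---|---|
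| $(3r-1,1,r)$ | no | $q-1$ |
| $(1,3r-1,1,r-1)$ | no | $q-4$ |
| $(3r-1,r+1)$ | yes | $q+8r-4$ |
| $(1,3r-1,r)$ | yes | $q+8r-1$ |

Stretch the occupied gaps by the factor $1+1/(4r^2)$, and shrink the empty one to preserve the period. The first two values increase by $6+o(1)$, and the last two decrease by $6r+O(1)$. By (3.1), replacing squares by $f$ changes each value by $O(1/r)$. All four then exceed $q$. ∎

## 5. Examples

Let $n$ be large.

For $K=4$, Theorem 4.2 gives $D(3n-1,4)=D(3n,4)=3\sin^2(\pi/n)$. By Theorem 4.1, exactly every third sensor is eventually free.

For $K=5$, the design $U(4,n)$ has value $4\sin^2(\pi/n)$. Replace two adjacent clusters by the pattern $(3,1,3)$. The smallest determinant within that pattern is $4\sin^2(\pi/2n)+3\sin^2(\pi/n)$. The gain is only of order $n^{-4}$, but it allows the design with one sensor fewer to do strictly better.

## 6. Conclusion and Future Work

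For $N\ge CK^2$, a free sensor requires $K\equiv0$ or $3\pmod4$ and $\lfloor3K/4\rfloor\mid N$. These conditions suffice when $4\mid K$, when $K\ge K_0$, and, by [1, 2], when $K=3$.

We have not proved sufficiency for the finitely many $K\equiv3\pmod4$ with $7\le K<K_0$, and we have not computed $C$ or $K_0$. It would also be interesting to find the exact optimum for the other residues of $N$.
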